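# The Minimax Rate of Every Lassoed Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lassoed tree boosting converges at rate $n^{-1/3}$, up to logarithms, in every dimension. We identify the property of trees behind this rate and determine the best possible rate for every other base learner. Let $\delta(m)$ measure how well any $m$ points can be split into two weighted groups that the base learners cannot tell apart. Over all covariate distributions, the minimax squared error for ensembles with L1 bound $M$ is
$$\max_{1\le m\le n}\min\{M^2\delta(m)^2,\ m/n\}$$
up to universal constants. There is no logarithmic gap and no Donsker, VC or regularity condition. More generally, the fat-shattering dimension gives the sample complexity of regression, up to constants, for every symmetric convex class. The lasso comes within a factor $\sqrt{\log N}$ of this risk, where $N$ counts the base learners that are distinct on the data, and this factor is sharp. The main tool is a new structure theorem: after a few function values are fixed, any convex class is, above a given scale, no richer than a univariate class of bounded variation.

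## 1 Introduction

Many regression methods predict with a weighted sum of simple base learners. Their L2 convergence rates measure how well they use data. The rates also matter in causal inference, where a standard sufficient condition for valid confidence intervals is that nuisance regressions converge faster than $n^{-1/4}$.

Schuler, Li and van der Laan [1] show that a boosted tree ensemble with lasso weights converges at rate $n^{-1/3}$ up to logarithms. They reduce it to the highly adaptive lasso (HAL), whose rate comes from entropy bounds for functions of bounded sectional variation [2–4]; see also [5]. Those bounds are specific to axis-aligned splits. They do not say which other base learners are as good, which ones beat $n^{-1/4}$, or whether the lasso is the right way to weight them.

Ensembles with an L1 bound form a convex class, and general theory gives partial answers. For a given design, minimax rates are governed by local metric entropy [10, 11], which must then be computed. Over all designs, the natural candidate is the fat-shattering dimension $v(t)$ of Kearns and Schapire [6]. Mendelson and Vershynin [7] bound the entropy of a bounded class by $Cv(ct)\log(2/t)$. Rudelson and Vershynin [8] remove the logarithm when $v(at)\le v(t)/2$ at every scale, with a constant depending on $a$. That condition already fails for finite dictionaries and linear models. For general classes the logarithm is unavoidable: some VC classes of dimension $v$ have minimax risk of order $(v/n)\log(en/v)$ [9].

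We show that convexity alone closes this gap (Theorem 1). For ensembles the answer is expressed by a covariate balancing problem. We then determine how far the lasso can be from optimal, and bound the number of base learners it needs to keep (Theorem 3). Finally, we give necessary and sufficient conditions for beating $n^{-1/4}$ and for attaining the HAL rate. Low discrepancy was known to limit what an ensemble can shatter [12, 13]. Here it turns out to be necessary for fast regression as well.

## 2 Notation and Preliminaries

We observe $n$ IID copies of $(X,Y)\sim P$, with $X$ in an arbitrary measurable space $\mathcal X$. We write $\|g\|^2=Pg^2$, $\|g\|_n^2=P_ng^2$ and $\langle g,h\rangle_n=P_ngh$. The letters $c,C$ denote positive universal constants. For measurability, we assume that each class has a countable subclass whose pointwise sequential limits exhaust it.

For a class $\mathcal F$, let $\mathcal P(\mathcal F)$ contain every $P$ such that $f=E[Y|X]$ has a version in $\mathcal F$ and $E[Y^2|X]\le1$. The minimax risk is
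$$R_n(\mathcal F)=\inf_{\hat f}\ \sup_{P\in\mathcal P(\mathcal F)}E\|\hat f-f\|^2 .$$

**Shattering.** A finite set $T\subset\mathcal X$ is *$t$-shattered* if there are levels $(z_x)_{x\in T}$ such that, for every choice of signs $\sigma_x$, some $f\in\mathcal F$ has $\sigma_x(f(x)-z_x)\ge t$ on $T$. Let $v_{\mathcal F}(t)$ be the supremum of the sizes of such sets. Put
$$b(m)=\sup\{t>0:v_{\mathcal F}(t)\ge m\},\qquad \rho_n^2=\max_{1\le m\le n}\min\{b(m)^2,\ m/n\},$$
with $\sup\emptyset=0$.

Write $\mathcal F_T\subset\mathbb R^T$ for the set of restrictions to $T$. If $\mathcal F$ is convex, comparing support functions shows that $T$ is $t$-shattered exactly when $\mathcal F_T$ contains a translate of $[-t,t]^T$. If $\mathcal F$ is also symmetric, the cube can be centered at zero. If the closure of $\mathcal F_T$ contains such a cube, then $b(|T|)\ge t$. Subsets of $\mathbb R^n$ are treated as classes of functions on the coordinates.

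**Ensembles and imbalance.** Given base learners $\mathcal H$, let $\mathcal F(M)$ consist of the finite sums $\sum_k\beta_kh_k$ with $\|\beta\|_1\le M$ and their pointwise limits. Step functions $1(c\le x)$ give the HAL class. Define the *imbalance*
$$\delta(m)=\sup_{x_1,\dots,x_m}\ \inf_{\|a\|_1=1}\ \sup_{h\in\mathcal H}\Big|\sum_{i=1}^m a_ih(x_i)\Big| .$$
The signs of $a$ assign $m$ units to two arms, and the magnitudes weight them. The support function of $[-t,t]^m$ is $t\|a\|_1$, so for $\mathcal F(M)$ we have
$$b(m)=M\delta(m).$$

## 3 Lassoed Boosting with Any Base Learner

The procedure of [1] has the following analogue for base learners with values in $[-1,1]$.

1. Add the learner whose empirical inner product with the residual is largest in absolute value.
2. Refit all weights by least squares subject to $\|\beta\|_1\le M$.
3. Repeat until the training mean squared error is within $\rho_n^2$ of its infimum over $\mathcal F(M)$.

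This is the fully corrective Frank–Wolfe method, whose optimization error after $k$ rounds is $O(M^2/k)$ [15]. Our analysis uses only the condition in step 3. We call any finite ensemble in $\mathcal F(M)$ that satisfies it a *lassoed fit*, however its learners were found.

## 4 Convergence Rate

We first state the minimax rate and the geometric result behind it. We then turn to the lasso and to the two rates of special interest. Proofs are in the appendices.

### 4.1 The Minimax Rate

**Theorem 1 (Shattering determines the rate).** *For every nonempty convex class $\mathcal F$ and every $n\ge1$,*
$$R_n(\mathcal F)\le C\rho_n^2 .$$
*If $\mathcal F$ is also symmetric, or bounded by $1/2$, then $R_n(\mathcal F)\ge\rho_n^2/64$, even when $Y\in\{-1,1\}$. In particular, for all $\mathcal H$, $M$ and $n$,*
$$R_n(\mathcal F(M))\asymp\max_{1\le m\le n}\min\{M^2\delta(m)^2,\ m/n\}$$
*with universal constants.*

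Equivalently, for small $\epsilon$, L2 error $\epsilon$ requires $c\,v_{\mathcal F}(C\epsilon)/\epsilon^2$ observations, and $C\,v_{\mathcal F}(c\epsilon)/\epsilon^2$ suffice. Because the constants are universal, the dimension, tree depth and L1 bound may all vary with $n$. The upper bound allows unbounded classes and heavy-tailed outcomes. For a linear space of dimension $d\le n$ it gives the known distribution-free rate $d/n$ [14].

### 4.2 Anchor Points

The regularity condition of [8] need not hold for a convex class. The next theorem shows that a sufficient substitute always holds once a few values are fixed.

**Theorem 2 (Anchor points).** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Suppose it $t$-shatters no set of more than $m$ coordinates, and let $D=K-K$.*

*(a) There is a set $S$ of at most $2m$ coordinates such that $D^0=\{u\in D:u_S=0\}$ satisfies*
$$v_{D^0}(\lambda)\le 700\,mt/\lambda\qquad\text{for all }\lambda\ge350t .$$

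*(b) There is a universal $C_0\ge 1$ such that, for every probability measure $Q$ on the coordinates and every $r\ge t$, the set $D(r)=\{u\in D:\|u\|_{L^2(Q)}\le r\}$ is covered by at most $(C_0r/t)^{2m}$ balls of $L^2(Q)$ radius $C_0t$.*

Univariate functions of variation at most $V$ have shattering dimension of order $V/\lambda$. Part (a) therefore splits an arbitrary convex class into $2m$ parameters and a remainder that is no richer than such a class at scales above $350t$.

The anchors $S$ maximize a penalized volume, in the spirit of Fekete points. The link between volume and shattering goes back to Vapnik and Chervonenkis [16]; see also [17]. Rudelson and Vershynin [8, (2.10)] bound $L^p$ entropy for classes bounded in $L^q$ with $q>p$. Part (b) supplies the endpoint $p=q=2$ for convex classes, which is the case regression needs.

### 4.3 The Rate of the Lasso

Let $N_n$ be the largest number of distinct restrictions of $\mathcal H$ to $n$ points. For trees of a fixed size, one may take $\mathcal H$ to be the trees with leaf values $\pm1$, since their convex hull contains all those with leaf values in $[-1,1]$.

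**Theorem 3 (The lasso is nearly minimax).** *Let $|h|\le1$ for all $h\in\mathcal H$, $|Y|\le1$ and $f\in\mathcal F(M)$. Put $B=\max(1,M)$, and let $f_n$ be a lassoed fit.*

*(a) We have $E\|f_n-f\|^2\le CB^2\rho_n^2\sqrt{\log 2N_n}$.*

*(b) Let $r>0$ and $\gamma>1/2$. If $b(m)\le r(nr^2/m)^\gamma$ for all $m>nr^2$, then $E\|f_n-f\|^2\le C_\gamma B^2r^2$.*

*(c) The fit can be reweighted to use at most $80(n\rho_n^2+1)$ of its learners, with the same L1 norm, so that (a) and (b) still hold.*

*(d) The factor in (a) is sharp. Whenever $C\le d\le n$, there are a base class with $N_n=2^d+1$ and a distribution for which the exact lasso with $M=1$ has risk at least $c\rho_n^2\sqrt{\log 2N_n}$.*

Thus, for fixed $M$ and any VC class of base learners, the L2 error of the lasso is within a factor $O((\log n)^{1/4})$ of the best possible.

Our use of restricted invertibility in (a) follows its use in discrepancy theory [20]. The pruning in (c) is a partial coloring argument of the kind in [22]. The mechanism in (d) is related to the failures of least squares in [21].

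### 4.4 Which Base Learners Are Fast?

**Corollary 1.** *For fixed $\mathcal H$ and $M>0$, some estimator has root mean squared error $o(n^{-1/4})$ uniformly over $\mathcal P(\mathcal F(M))$ if and only if $\delta(m)=o(m^{-1/2})$.*

Assignment by coin flips leaves an imbalance of order $m^{-1/2}$ on a single learner. So ensembles clear the threshold used in causal inference exactly when deliberate assignment can beat that order on all learners at once.

Now let $\operatorname{disc}(m)$ be the supremum, over lists of at most $m$ points, of $\min_{\sigma_i=\pm1}\sup_h|\sum_i\sigma_ih(x_i)|$. This is the combinatorial discrepancy of $\mathcal H$. The notation $\tilde O$ hides powers of logarithms.

**Corollary 2.** *Fix a uniformly bounded $\mathcal H$, $M>0$ and $0\le\alpha<1$. Then*
$$R_n(\mathcal F(M))^{1/2}=\tilde O\big(n^{-(1-\alpha)/(3-2\alpha)}\big)\iff\operatorname{disc}(m)=\tilde O(m^\alpha).$$
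*In particular, the HAL rate $\tilde O(n^{-1/3})$ is attainable if and only if the base learners have polylogarithmic discrepancy.*

## 5 Demonstration

Three examples show how to read off rates.

**Axis-aligned trees.** For step functions or boxes in dimension $p\ge2$, Nikolov [23] proved $\operatorname{disc}(m)=O_p((\log m)^{p-1/2})$. This order is now known to be exact [24]. Since $\delta(m)\le\operatorname{disc}(m)/m$, Theorem 3(b) with $\gamma=3/4$ gives the L2 rate $n^{-1/3}(\log n)^{(2p-1)/6}$ under every covariate distribution. Dimension enters the rate in [1] only through a logarithm because it enters the discrepancy of boxes that way.

**Leaves of a forest.** Fix $J$ trees with arbitrary splits, and let $\mathcal H$ contain the indicators of their leaves. Each point lies in $J$ leaves, so its incidence vector has length $\sqrt J$. Spencer [25] showed that vectors of length at most one admit coefficients in $\{-1,0,1\}$, a constant fraction of them nonzero, for which the sum has supremum norm at most $C$. Hence $\delta(m)\le C\sqrt J/m$. By Theorem 3(b), the lasso has risk at most $CB^2(M^2J/n^2)^{1/3}$, whatever the dimension, depth or number of leaves.

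**Beyond Donsker classes.** On the positive integers, let $\mathcal F=\{f:|f(j)|\le a_j\text{ for all }j\}$ with $a_j^2=1/(j\log(j+2))$. Then $b(m)=a_m$, so the rate is $o(n^{-1/4})$. But $\sum_j a_j^2=\infty$, so some $P$ has $\sum_ja_j\sqrt{P\{X=j\}}=\infty$. For this $P$ the limiting Gaussian process is unbounded, and $\mathcal F$ is not Donsker.

## 6 Discussion

The statistical difficulty of a lassoed ensemble is determined by a deterministic question: how well can $m$ points be balanced against its base learners? The answer gives the minimax rate up to constants and bounds the number of learners worth keeping.

The results concern well-specified models and the worst covariate distribution, so particular distributions may allow faster rates. The estimator in Theorem 1 searches a net and is not computationally practical. The lasso is a convex program, at the price quantified in Theorem 3. We do not know whether that price is bounded for indicator classes of a fixed VC dimension. Boosting without the lasso step, discussed in [1, 5], is not analyzed here, although our lower bound applies to it.

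## Appendix A: Lemmas

Volumes of subsets of $\mathbb R^T$ are $|T|$-dimensional, and $\mathbb R^\emptyset$ has volume one. Besides textbook inequalities, we use the following published results.

- **(F1)** [26] For compact convex $L\subset\mathbb R^d$, $\operatorname{vol}(L-L)\le4^d\operatorname{vol}L$. If $E$ is a subspace of codimension $k$, then $\operatorname{vol}(\operatorname{proj}_EL)\operatorname{vol}(L\cap E^\perp)\le\binom dk\operatorname{vol}L$.
- **(F2)** [8, Theorem 1.3] Suppose a class $G$ has $v_G(4\lambda)\le v_G(\lambda)/2$ for all $\lambda>0$. Then for every finitely supported probability measure $Q$, each $\epsilon$-separated subset of $G$ in $L^2(Q)$ has at most $\exp(Cv_G(c\epsilon))$ elements.
- **(F3)** [27] Every nonzero positive semidefinite $n\times n$ matrix $W$ has a principal submatrix of order at least $\lfloor\operatorname{tr}W/(4\|W\|_{\rm op})\rfloor$ whose eigenvalues are all at least $\operatorname{tr}W/(4n)$.
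- **(F4)** [28] A symmetric convex body $L\subset\mathbb R^k$ and its polar satisfy $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\ge(c/k)^k$.
- **(F5)** [29] For any norm $|\cdot|_*$ on $\mathbb R^m$, some $\sigma\in\{\pm1\}^m$ satisfies
$$|\sigma|_*\le C\log(2m)\max_{T\ne\emptyset}\big(\operatorname{vol}\{a\in\mathbb R^T:|a|_*\le1\}\big)^{-1/|T|}.$$

The first lemma is a form of the volume argument in [16].

**Lemma 1.** *For nonempty compact convex $L\subset\mathbb R^s$,*
$$\operatorname{vol}L\le\sum_T(2t)^{s-|T|}\operatorname{vol}L_T,$$
*where the sum is over the $t$-shattered sets $T$, including the empty set.*

*Proof.* Every fiber of a compact convex set $U$ in direction $e_i$ is an interval. Hence
$$\operatorname{vol}U\le\operatorname{vol}\big(U\cap(U-2te_i)\big)+2t\operatorname{vol}(\operatorname{proj}_{e_i^\perp}U).\tag{1}$$
For $T\subset\{1,\dots,j\}$, put $T'=T\cup\{j+1,\dots,s\}$ and
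$$L^{j,T}=\{z\in\mathbb R^{T'}:z+[0,2t]^T\times\{0\}\subset L_{T'}\}.$$
This set is compact and convex. For $U=L^{j,T}$ and $i=j+1$, the two sets on the right of (1) are contained in $L^{j+1,T\cup\{j+1\}}$ and $L^{j+1,T}$, respectively. Induction on $j$ gives
$$\operatorname{vol}L\le\sum_{T\subset\{1,\dots,j\}}(2t)^{j-|T|}\operatorname{vol}L^{j,T}.$$
Finally, $L^{s,T}\subset L_T$, and $L^{s,T}$ is empty unless $T$ is $t$-shattered. ∎

The next lemma restates (F2) for a majorant of the shattering dimension.

**Lemma 2.** *Suppose $0\in G\subset\mathbb R^n$ and $v_G(\lambda)\le A/\lambda$ for all $\lambda\ge\lambda_0$. Then, for every $Q$, $G$ is covered by at most $\exp(CA/\lambda_0)$ balls of $L^2(Q)$ radius $C\lambda_0$.*

*Proof.* Set $w(\lambda)=\lfloor A/\lambda\rfloor$ for $\lambda\ge\lambda_0$, and $w(\lambda)=\lfloor(A+n\lambda_0)/\lambda\rfloor$ otherwise. Then $w$ is nonincreasing, $w\ge v_G$ and $w(4\lambda)\le w(\lambda)/2$.

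For each $\lambda>0$, adjoin a new block of $w(\lambda)$ points, together with all functions equal to $\pm\lambda$ on that block and zero elsewhere. Regard the original coordinates as one more block, and extend $G$ by zero. Call the resulting class $G'$.

At each point of a shattered set, one of the two required inequalities excludes the value zero. No function in $G'$ is nonzero on two blocks, so every shattered set lies in one block. Thus $v_{G'}=w$. Apply (F2) to $G'$ with $c\epsilon=\lambda_0$, and take a maximal separated subset of $G$. ∎

**Lemma 3.** *Suppose a symmetric compact convex $K\subset\mathbb R^n$ $t$-shatters no set of $k$ coordinates. Then there is a matrix $\Gamma\succeq0$ with*
$$\operatorname{tr}(I-\Gamma)_+\le4k,\qquad u^\top\Gamma u\le4nkt^2\quad\text{for all }u\in K .$$

*Proof.* Let $\mathcal A=\{a:\|a\|_2\le1,\ \max_{u\in K}a^\top u\le t\sqrt k\}$. On any set of $k$ coordinates, failure of shattering gives a unit vector $a$ supported there with $\max_Ka^\top u<t\|a\|_1\le t\sqrt k$. This vector lies in $\mathcal A$.

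Let $0\preceq W\preceq I$. If $\operatorname{tr}W\ge4k$, then (F3) therefore gives $a\in\mathcal A$ with $4n\,a^\top Wa\ge\operatorname{tr}W$. Otherwise take $a=0$. In both cases $\operatorname{tr}[W(I-4naa^\top)]\le4k$.

By the minimax theorem, a single $\Gamma\in\operatorname{conv}\{4naa^\top:a\in\mathcal A\}$ has $\operatorname{tr}[W(I-\Gamma)]\le4k$ for all such $W$. This is the first claim. The second follows from the definition of $\mathcal A$ and the symmetry of $K$. ∎

## Appendix B: Proof of Theorem 2

Put $\tau=128t$. Choose $S$ to maximize
$$\tau^{-|S|}\operatorname{vol}D_S$$
over all sets of coordinates, and let $s=|S|$. The empty set has value one, so $\operatorname{vol}D_S>0$.

**There are few anchors.** For $T\subset S$, maximality gives
$$\operatorname{vol}K_T\le\operatorname{vol}D_T\le\tau^{|T|-s}\operatorname{vol}D_S .$$
Apply (F1) and Lemma 1 to $K_S$. The sum in the lemma has at most $2^s$ terms, each with $|T|\le m$. Since $2t/\tau=1/64$,
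$$4^{-s}\operatorname{vol}D_S\le\operatorname{vol}K_S\le2^s\,64^{\,m-s}\operatorname{vol}D_S .$$
Hence $8^{2(s-m)}\le8^s$, that is, $s\le2m$.

**The remainder is regular.** Suppose $D^0$ $\lambda$-shatters a set $T$ of size $k\ge1$. Then $T$ is disjoint from $S$. The projection of $D_{S\cup T}$ onto $\mathbb R^S$ is $D_S$, and its section $\{u_S=0\}$ is $(D^0)_T$. By (F1) and maximality,
$$(2\lambda)^k\operatorname{vol}D_S\le\binom{s+k}k\operatorname{vol}D_{S\cup T}\le\Big(\frac{e(s+k)\tau}{k}\Big)^k\operatorname{vol}D_S .$$
So $\lambda\le175t(1+2m/k)$. For $\lambda\ge350t$ this implies $k\le700mt/\lambda$, proving (a).

**Covering.** By (a) and Lemma 2, $D^0$ is covered by at most $e^{Cm}$ balls of radius $Ct$.

Let $\eta=t/r$. The projection $U=D(r)_S$ is the unit ball of a norm on a space of dimension at most $2m$. It is therefore covered by at most $(3/\eta)^{2m}$ translates of $\eta U$ centered in $U$. Lift these centers to a set $A\subset D(r)$.

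For each $u\in D(r)$ there are now $a\in A$ and $u'\in D(r)$ such that $u-a-\eta u'$ vanishes on $S$. This vector lies in $3D$, and hence in $3D^0$. Thus
$$D(r)\subset A+\eta D(r)+3D^0 .$$
The middle set has radius at most $t$, and (b) follows. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** Let $m=\lfloor n\rho_n^2\rfloor$ and $t=2\rho_n$. If $m=n$, the zero estimator has risk at most $1=\rho_n^2$. Otherwise $m+1\le n$ and $(m+1)/n>\rho_n^2$, which forces
$$b(m+1)\le\rho_n.\tag{2}$$
If $m=0$, any two members of $\mathcal F$ differ by at most $2\rho_n$ everywhere, so any fixed member suffices. Assume from now on that $1\le m<n$.

We combine Birgé's estimation by tests [10], Catoni's truncation [18] and an exchangeability argument in the style of [19].

*An auxiliary problem.* Take $n+1$ IID pairs and independent fair coins $I_i\in\{0,1\}$. Put $Z_i=2I_iY_i$. Given the covariates, the $Z_i$ are independent, with means $\theta_i=f(X_i)\in[-1,1]$ and second moments at most $2$. We first estimate $\theta$, conditionally on the covariates, in the norm $|u|^2=(n+1)^{-1}\sum_i u_i^2$.

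Let $K$ be the closure of $\{(g(X_i))_i:g\in\mathcal F\}\cap(-2,2)^{n+1}$. It contains $\theta$, and by (2) it satisfies the hypothesis of Theorem 2. Let $\epsilon=2C_0t$, and let $A\subset K$ be an $\epsilon$-net whose points are more than $\epsilon$ apart. Greedy selection along the countable subclass makes this choice measurable.

The odd function $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{\psi(z)}\le1+z+z^2/2$. Say that $a'\in A$ *beats* $a\in A$ if
$$\sum_i\psi\Big(\frac{a_i'-a_i}{48}\Big(Z_i-\frac{a_i+a_i'}2\Big)\Big)\ge0 .$$
Of any two points, at least one beats the other. Let $\Delta(a)$ be the largest distance from $a$ to a point that beats it, and let $\hat\theta$ minimize $\Delta$. Then $|\hat\theta-a|\le\Delta(a)$ for every $a\in A$.

Fix $a\in A$ with $|a-\theta|\le\epsilon$. If $y=|a'-a|\ge4\epsilon$, then
$$\frac1{n+1}\sum_i(a_i'-a_i)\Big(\theta_i-\frac{a_i+a_i'}2\Big)\le y\epsilon-\frac{y^2}2\le-\frac{y^2}4 .$$
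Also $E(Z_i-(a_i+a_i')/2)^2\le(\sqrt2+2)^2<12$. The exponential Markov inequality gives
$$P\{a'\text{ beats }a\}\le\exp\Big[(n+1)y^2\Big(-\frac1{192}+\frac6{48^2}\Big)\Big]=e^{-(n+1)y^2/384}.$$
Each ball in Theorem 2(b) contains at most one point of $A-a$. Summing over dyadic shells, for $y\ge4\epsilon$,
$$P\{\Delta(a)>y\}\le\sum_{j\ge0}\big(C_02^{j+1}y/t\big)^{2m}e^{-(n+1)4^jy^2/384}.$$
Since $4\le4m\le(n+1)t^2$, this is at most $2e^{-(y/t)^2/192}$ once $y\ge Ct$. Integrating gives $E|\hat\theta-\theta|^2\le Ct^2$.

*Prediction.* Run this procedure after a uniformly random relabeling of the $n+1$ indices, and undo the relabeling afterward. The errors $e_i=(\hat\theta_i-\theta_i)^2$ then have equal unconditional expectations.

To predict at $x$ from $n$ observations, set $X_{n+1}=x$ and $Z_{n+1}=0$, and return $\hat\theta_{n+1}$ (or zero if $K$ is empty). The risk of this predictor is
$$E[e_{n+1}\mid I_{n+1}=0]\le2Ee_{n+1}=2E|\hat\theta-\theta|^2\le C\rho_n^2 .$$
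Averaging over the coins and the relabeling gives a deterministic estimator with no larger risk.

**Lower bound.** Fix $m\le n$ and $0<t<\min\{b(m),\sqrt{m/n}\}$. Let $X$ be uniform on a $t$-shattered set of size $m$ with levels $z_x$, taking $z=0$ in the symmetric case. For each sign vector $\sigma$, let $Y\in\{\pm1\}$ have conditional mean $z_x+\sigma_xt/4$. These means lie in $[-1/2,1/2]$, and by convexity they are restrictions of members of $\mathcal F$.

Bounding Kullback–Leibler divergence by $\chi^2$, two sample laws that differ in one sign have divergence at most
$$\frac nm\cdot\frac{(t/2)^2}{3/4}\le\frac13 .$$
Their total variation distance is therefore below $1/2$. Assouad's lemma gives risk at least $(t/4)^2/4=t^2/64$. Take the supremum over $t$ and $m$. ∎

## Appendix D: Proof of Theorem 3

We may assume $\rho_n>0$. Keep $m=\lfloor n\rho_n^2\rfloor$ and $t=2\rho_n$, and put $k=m+1$. Let $K\subset\mathbb R^n$ be the closure of the restriction of $\mathcal F(M)$ to the sample. By (2), or trivially if $m=n$, Lemma 3 applies to $K$. Here $D=2K$, and $D(r)$ is defined using $\|\cdot\|_n$.

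**Reduction to local complexity.** Write $Z_r(z)=\sup_{u\in D(r)}\langle z,u\rangle_n$, and let $\varepsilon$ be a vector of independent random signs. Suppose that $r\ge\rho_n$, $A\ge1$ and
$$E_\varepsilon Z_r(\varepsilon)\le Ar^2\quad\text{for every sample.}\tag{3}$$
We show that the risk is then at most $CA^2B^2r^2$.

By convexity, $\langle z,u\rangle_n\le Z_r(z)\max(1,\|u\|_n/r)$ on $D$. So for every $\kappa>0$,
$$\sup_{u\in D}\{\kappa\langle z,u\rangle_n-\|u\|_n^2\}\le r^2+\frac{\kappa^2Z_r(z)^2}{4r^2}.\tag{4}$$
The Kahane–Khintchine inequality gives $EZ_r(\varepsilon)^2\le CA^2r^4$. By symmetrization and contraction, the same holds for the bounded, conditionally centered errors $\xi_i=Y_i-f(X_i)$.

The difference $u=f_n-f$ satisfies $\|u\|_n^2\le2\langle\xi,u\rangle_n+\rho_n^2$, or equivalently
$$\|u\|_n^2\le4\langle\xi,u\rangle_n-\|u\|_n^2+2\rho_n^2.$$
Thus (4) yields
$$E\|f_n-f\|_n^2\le CA^2r^2.\tag{5}$$

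Next take suprema over $u\in\mathcal F(2M)$, so that $|u|\le2B$. Introduce an independent sample, write $u_i,u_i'$ for the values of $u$ on the two samples, and use
$$u_i'^2-2u_i^2=\tfrac32(u_i'^2-u_i^2)-\tfrac12(u_i'^2+u_i^2).$$
Symmetrization, contraction and (4) give
$$\begin{aligned}E\sup_u\{\|u\|^2-2\|u\|_n^2\}&\le E\sup_u\{3\langle\varepsilon,u^2\rangle_n-\|u\|_n^2\}\\&\le E\sup_u\{12B\langle\varepsilon,u\rangle_n-\|u\|_n^2\}\le CA^2B^2r^2.\end{aligned}\tag{6}$$
Combining (5) and (6) proves the claim.

**Part (a).** If $m=0$, the result is immediate from (2). Otherwise $k\le2n\rho_n^2$. Take $\Gamma$ from Lemma 3 and let $R=(I-\Gamma)_+$, so that $I\preceq\Gamma+R$. Let $g,g_\Gamma,g_R$ be independent centered Gaussian vectors with covariances $I,\Gamma,R$.

The set $K$ is the convex hull of at most $2N_n$ points. By Jensen's inequality and the Gaussian maximal inequality,
$$\begin{aligned}EZ_r(g)&\le EZ_r(g_\Gamma)+EZ_r(g_R)\\&\le\frac2nE\max_{u\in K}g_\Gamma^\top u+r\sqrt{\frac{\operatorname{tr}R}n}\le C\sqrt{\frac kn}\Big(t\sqrt{\log2N_n}+r\Big).\end{aligned}$$
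Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. So (3) holds with $A=C$ and $r^2=\rho_n^2\sqrt{2\log2N_n}$.

**Part (b).** The hypothesis gives $\rho_n\le r$. It also shows that, for $\lambda\le r$, every set $\lambda$-shattered by $K$ has at most $nr^2(r/\lambda)^{1/\gamma}$ elements. Theorem 2(b) and Dudley's entropy integral give
$$E_\varepsilon Z_r(\varepsilon)\le\frac C{\sqrt n}\int_0^r\sqrt{nr^2(C_0r/\lambda)^{1/\gamma}\log(C_0^2r/\lambda)}\,d\lambda\le C_\gamma r^2 .$$
The integral converges because $\gamma>1/2$. This is (3).

**Part (c).** Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $1/2$. Lemma 3 shows that $I-\Pi$ has rank at most $8k$, and that $\|\Pi u\|_n^2\le8kt^2$ on $K$.

Write the fit as a convex combination $\sum_{j=1}^Jw_ju_j$, where $u_j=\|\beta\|_1\operatorname{sign}(\beta_j)h_j$. Suppose $J>80k$. Order the terms so that the first $q=\lfloor J/2\rfloor$ have the smallest weights, each at most $2/J$.

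Consider the map $\chi\mapsto\sum_{j\le q}\chi_jw_j\Pi u_j$ from Euclidean $\mathbb R^q$ to $(\mathbb R^n,\|\cdot\|_n)$. Its squared singular values sum to at most $16kt^2/J$, so at most $J/8$ of them exceed $128kt^2/J^2$. Let $V$ be the space of $\chi$ that are orthogonal to the corresponding singular vectors and satisfy
$$\sum_{j\le q}\chi_jw_j=0,\qquad\sum_{j\le q}\chi_jw_j(I-\Pi)u_j=0 .$$
Then $\dim V\ge q-J/8-1-8k\ge J/4$.

An extreme point $\chi$ of $V\cap[-1,1]^q$ has at least $J/4$ coordinates equal to $\pm1$. After a change of sign, at least $J/8$ of them equal $-1$. Replace $w_j$ by $(1+\chi_j)w_j$ for $j\le q$. This leaves a convex combination of at most $7J/8$ terms, and moves the fit by at most $8t\sqrt{k/J}$ in $\|\cdot\|_n$.

Repeat until $J\le80k$. The total movement is at most
$$\frac{8t}{\sqrt{80}}\sum_{i\ge0}(7/8)^{i/2}\le28\rho_n .$$
So (5) holds for the pruned fit. Since (6) is uniform over the class, both risk bounds follow.

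**Part (d).** On $\mathcal X=\{1,\dots,d\}$, let $s=n^{-1/2}$ and $a=\kappa d^{1/4}s$, where $\kappa\le1/2$ is a constant chosen below. Let $\mathcal H$ consist of the constant $a$ and all functions with values $\pm s$. The weights $(1/2,-1/2)$ show that $\delta(2)\le s$, so $\rho_n^2\le1/n$. The class $\mathcal F(1)$ consists of the functions $\beta a+u$ with $\|u\|_\infty\le(1-|\beta|)s$.

Let $X$ be uniform, and let $Y=\pm1$ be independent of $X$ with mean $f=a$. Put $S_j=\sum_i\xi_i1(X_i=j)$ and $G=n^{-1}\sum_j|S_j|$. We have $ES_j^2\asymp n/d$ and $ES_j^4\le C(n/d)^2$. Hölder's inequality gives $EG\ge c\sqrt{d/n}$, while $EG^2\le d/n$. By the Paley–Zygmund inequality, $P\{G\ge c_1\sqrt{d/n}\}\ge c_1$ for a universal $c_1>0$.

Choose $\kappa$ with $5\kappa^2<c_1$. For large $d$ we have $s\le a/4$, and Chebyshev's inequality gives $P\{|P_n\xi|>a\}\le c_1/2$. So with probability at least $c_1/2$, both $sG>5a^2$ and $|P_n\xi|\le a$.

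On this event, compare the excess training losses $\|g-f\|_n^2-2\langle\xi,g-f\rangle_n$. Every $g$ with $\beta\ge1/2$ has excess at least $-a^2-sG$. The function $g(j)=s\operatorname{sign}S_j$ has excess at most $4a^2-2sG$, which is smaller. The minimizer therefore has $\beta<1/2$ and lies at least $a/2-s\ge a/4$ below $f$ everywhere. Its risk is at least $c\sqrt d/n$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** If $b(m)\le\eta/\sqrt m$ for all $m\ge m_0$, then $\rho_n^2\le\max(m_0/n,\eta/\sqrt n)$. Conversely, suppose $b(m)\ge\eta/\sqrt m$ for infinitely many $m$, where $0<\eta\le1$. Then $\rho_n^2\ge\eta^2/\sqrt n$ along $n=m^2$. Apply Theorem 1. ∎

**Corollary 2.** Put $\Lambda(m)=\max_{k\le m}k\delta(k)$. We first prove
$$\Lambda(m)\le\operatorname{disc}(m)\le C\log(2m)\Lambda(m).\tag{7}$$
The left inequality follows by taking $a=\sigma/k$ in the definition of $\delta(k)$.

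For the right inequality, let $K$ be the closed restriction of $\mathcal F(1)$ to at most $m$ points. Let
$$V=\max_{T\ne\emptyset}|T|(\operatorname{vol}K_T)^{1/|T|},$$
attained at a set $S$ of size $s$. For $T\subset S$ we have $\operatorname{vol}K_T\le e^s(V/s)^{|T|}$.

If $V>0$, apply Lemma 1 to $K_S$ with $2t=V/(36s)$. Were every shattered set smaller than $s/2$, it would give $1\le(2e/6)^s$, which is false. So a set of size at least $s/2$ is $V/(72s)$-shattered, and $V\le144\Lambda(m)$.

For the norm $|a|_*=\max_{u\in K}a^\top u$, the sets in (F5) are the polars of the $K_T$. Hence (F4) and (F5) give signs with $|\sigma|_*\le C\log(2m)V$. If $K$ has empty interior, apply this last step to $K$ plus a small cube and let the cube shrink. This proves (7).

By (7) and Theorem 1, it remains to show that $b(m)=\tilde O(m^{\alpha-1})$ is equivalent to $n\rho_n^2=\tilde O(n^{1/(3-2\alpha)})$. The forward implication follows by splitting the maximum that defines $\rho_n$ at $m=n^{1/(3-2\alpha)}$.

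Conversely, suppose $n\rho_n^2\le n^{1/(3-2\alpha)}\ell(n)$, where $\ell(n)$ is a constant times a nonnegative power of $\log 2n$. For large $m$, take the largest $n$ for which the right side is below $m$. Then $n$ is at least $m^{3-2\alpha}$ divided by a polylogarithmic factor, and in particular $n\ge m$. Since $m/n>\rho_n^2$, we obtain
$$b(m)\le\rho_n<\sqrt{m/n}=\tilde O(m^{\alpha-1}).\qquad∎$$
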